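\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conclusion}{Conclusion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\D}{\hat{D}}

\begin{document}

\title{Almost Sure Convergence of a Proximal Point Algorithm for Minimum Divergence Estimators without Identifiability of the Proximal Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal point algorithm of Al Mohamad and Broniatowski extends EM to robust divergence criteria. Their main result states that its limit points are stationary, even if the proximal term does not identify the parameter. We prove that the whole sequence converges. The result holds for analytic models with $d$ parameters which are identifiable from the complete data, for almost every sample of size $n\geq 2d+1$, and for every run that stays in a compact set. The label space may be infinite, the stationary points need not be isolated, and the criterion need not be analytic or definable. The rate is polynomial, and it is geometric when the Fisher information at the limit is nonsingular. We cover the likelihood, the density power divergences and kernel-based dual estimators with rounded kernel estimates; without rounding, the kernel-based Hellinger estimator is covered for all large $n$. The proof rests on a two-point gradient inequality which holds for almost every sample. Counterexamples show that the exceptional samples cannot be removed and that the conclusion is false for the supremum form of the dual estimator.
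\end{abstract}

\section*{Introduction}
An iteration of the EM algorithm \cite{DLR} maximizes the log-likelihood penalized by a Kullback--Leibler divergence between conditional laws of the labels. EM is thus a proximal point method, see Chr\'etien and Hero \cite{CH} and Tseng \cite{Tseng}, who allows other penalties of the same type. Al Mohamad and Broniatowski \cite{AB} kept Tseng's penalty and replaced the likelihood by a robust criterion. A two-step variant is studied in \cite{AB2}.

Consider a model $(p_\phi)_{\phi\in\Phi}$, $\Phi\subset\R^d$, and a sample $\y=(y_1,\dots,y_n)$. A first criterion is the kernel-based dual estimate of a $\varphi$-divergence \cite{AlM},
\begin{equation}\label{eq:dual}
\D(\phi)=\int\varphi'\Big(\frac{p_\phi}{K}\Big)p_\phi\,dy-\frac1n\sum_{i=1}^n\varphi^{\#}\Big(\frac{p_\phi}{K}\Big)(y_i),\qquad \varphi^{\#}(t)=t\varphi'(t)-\varphi(t),
\end{equation}
where $K$ is a kernel density estimate. The usual choice is $\varphi_\gamma(t)=(t^\gamma-\gamma t+\gamma-1)/(\gamma(\gamma-1))$, and $\gamma=1/2$ gives the Hellinger divergence. The older supremum form \cite{BK,LV} puts $p_\alpha$ in the place of $K$ and maximizes over $\alpha$. A second criterion is the density power divergence \cite{Basu},
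\begin{equation}\label{eq:dpd}
\D(\phi)=\int p_\phi^{1+a}\,dy-\frac{1+a}{a}\,\frac1n\sum_{i=1}^np_\phi^a(y_i),\qquad a>0.
\end{equation}
Criteria \eqref{eq:dual} and \eqref{eq:dpd} are the two that prove robust in the simulations of \cite{AB}.

The main result of \cite{AB}, Proposition 4, is in the tradition of Wu \cite{Wu}: on a compact level set, all limit points of the iterates $\phi^k$ are stationary. It dispenses with the assumption, called A3 there, that the penalty vanishes only between equal parameters. This matters because A3 already fails for a mixture of two Gaussians. The result leaves open whether $(\phi^k)_k$ converges, and even whether $\phi^{k+1}-\phi^k\to0$; see the end of Sect.~3.2 in \cite{AB}.

Convergence of the whole sequence is known under further assumptions. Corollary 1 of \cite{AB} needs A3 and local strict convexity. Vaida \cite{Vaida} for EM and MM algorithms, and Li and Vidyashankar \cite[Proposition 4]{LiV} for a related divergence algorithm, assume isolated stationary points and a unique solution at each step. Stationary points of a mixture are not isolated when two components coincide. Another approach uses the {\L}ojasiewicz inequality, see Attouch and Bolte \cite{AttB} for the Euclidean penalty and Noll \cite{Noll} for EM with a likelihood definable in an o-minimal structure. Here that approach meets two obstacles. The criteria contain integrals, and these can fail to be analytic even for two Gaussian components (Remark \ref{rem:nonan}). Besides, the penalty gives no control of the moves which leave the conditional laws unchanged.

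We remove both obstacles by using the randomness of the sample. For an analytic model and almost every sample of size $n\geq2d+1$, we prove an inequality of the form
\begin{equation}\label{eq:intro}
\|p_\phi-p_{\phi'}\|_1+|\D(\phi)-\D(\phi')|^\theta\leq C\big(\|\nabla\D(\phi)\|+\|\nabla\D(\phi')\|\big),\qquad\theta<1.
\end{equation}
It holds on compact sets as soon as the two \emph{values} of $\D$ are close; the two parameters may be far apart. The first term makes the marginal densities converge, and the second makes the conditional laws converge. Together they determine the law of the complete data. Hence $(\phi^k)_k$ converges if the parameter is identifiable from the \emph{complete} data, which is immediate for the usual mixtures. This is Theorem \ref{thm:main}. It holds with probability one whenever the sample has a joint density, so the model may be misspecified and the data contaminated.

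Several ideas are borrowed. Factorizing a statistical model by resolution of singularities is due to Watanabe \cite{Wat}, and the passage from monomials to gradient inequalities can be found in Feehan \cite{Fee}. Cox \cite{Cox} differentiates with respect to the data to exclude ties between global minima. The count $2d+1$ comes from Sontag \cite{Son}. The comparison of a proximal step with the distance to a level set follows Bolte, Daniilidis, Ley and Mazet \cite{BDLM}. To our knowledge, inequality \eqref{eq:intro} and the resulting convergence theorems are new.

Sect.~1 describes the algorithm. Sect.~2 contains the gradient inequality and the convergence results. Sect.~3 applies them to a variant with vanishing penalty and to Gaussian and Weibull mixtures. Sect.~4 gives counterexamples.

\section{A Description of the Algorithm}
\subsection{General Context and Notations}
The observation $Y$ lies in a connected open set $\Y\subset\R^m$, and the label $X$ in a space $\X$ with a $\sigma$-finite measure $dx$. The couple has a density $f(x,y|\phi)>0$, continuous in $\phi$ on an open set $U\subset\R^d$. The parameter set is $\Phi=U\cap\Pi$, where $\Pi$ is a closed convex polyhedron, possibly $\R^d$. For a measurable $S\subset\X$ we write
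\[
f_S(y|\phi)=\int_Sf(x,y|\phi)\,dx,\qquad p_\phi(y)=f_\X(y|\phi),\qquad h_i(x|\phi)=\frac{f(x,y_i|\phi)}{p_\phi(y_i)}.
\]
Marginal and conditional densities are compared through the pseudo-distances
\begin{align*}
\Delta(\phi,\phi')&=\|p_\phi-p_{\phi'}\|_1+\sum_{i=1}^n|p_\phi(y_i)-p_{\phi'}(y_i)|,\\
\tau(\phi,\phi')&=\frac1{2n}\sum_{i=1}^n\int_\X|h_i(x|\phi)-h_i(x|\phi')|\,dx.
\end{align*}
Analytic means real analytic. A smooth function $G(\phi,y)$ is called \emph{dominated} if $\sup_\phi|\partial_\phi^\alpha G(\phi,\cdot)|$ is integrable on $\Y$ for every multi-index $\alpha$, the supremum being over any compact set. ``Almost every'' refers to Lebesgue measure on $\Y^n$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{The Criterion and the Recurrence}
We consider criteria of the form
\begin{equation}\label{eq:crit}
\D(\phi)=\int_\Y\rho_0\big(y,p_\phi(y)\big)\,dy-\frac1n\sum_{i=1}^n\rho_1\big(y_i,p_\phi(y_i)\big).
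\end{equation}
The likelihood corresponds to $\rho_0=0$ and $\rho_1(y,t)=\log t$. Criterion \eqref{eq:dpd} has this form, and so has \eqref{eq:dual} for a fixed $K$. The dependence of $K$ on the sample is treated in Remark \ref{rem:round} and Theorem \ref{thm:kernel}.

Let $\psi:(0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $1$. The proximal term is
\[
D_\psi(\phi,\phi')=\frac1n\sum_{i=1}^n\int_\X\psi\Big(\frac{h_i(x|\phi)}{h_i(x|\phi')}\Big)h_i(x|\phi')\,dx.
\]
Given weights $0<\beta_k\leq\bar\beta$, a \emph{run} is any sequence in $\Phi$ such that
\begin{equation}\label{eq:algo}
\phi^{k+1}\in\argmin_{\phi\in\Phi}\ \D(\phi)+\beta_kD_\psi(\phi,\phi^k).
\end{equation}
Ties may be broken arbitrarily. The algorithm of \cite{AB} is the case $\beta_k=1$. It reduces to EM for the likelihood and $\psi(t)=-\log t+t-1$.

\section{Convergence Properties of $\phi^k$}
\begin{definition}
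A point $\phi^*\in\Phi$ is stationary if $\langle\nabla\D(\phi^*),\phi-\phi^*\rangle\geq0$ for all $\phi\in\Pi$. For $\phi\in\Phi$, let $E(\phi)$ be the affine hull of the smallest face of $\Pi$ containing $\phi$. The slope $s(\phi)$ is the norm of the gradient at $\phi$ of the restriction of $\D$ to $E(\phi)$.
\end{definition}
At interior points $s=\|\nabla\D\|$, and at stationary points $s=0$. Our assumptions are the following.
\begin{itemize}
\item[B1.] The $\sigma$-field of $\X$ is generated by a countable family $\mathcal S$, stable under intersection and containing $\X$, such that each $f_S$, $S\in\mathcal S$, is analytic on $\Y\times U$. The function $p_\phi(y)$ is dominated.
\item[B2.] $\D$ is given by \eqref{eq:crit}, where $\rho_0,\rho_1$ are analytic on $\Y\times(0,\infty)$, $\partial_t\rho_1>0$, and $\rho_0(y,p_\phi(y))$ is dominated.
\item[B3.] $D_\psi$ and its gradient $\nabla_1D_\psi$ in the first argument are finite and continuous on $U\times U$.
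\item[B4.] The run stays in a compact set $\Lambda\subset\Phi$.
\item[B5.] Either (i) $\X$ is finite and $\psi$ is convex, or (ii) $\psi(t)\geq c(\sqrt t-1)^2$ and $D_\psi$ is of class $\mathcal C^2$ on $U\times U$.
\item[BI.] Distinct points of $\Phi$ give distinct laws to the couple $(X,Y)$.
\end{itemize}
For finite $\X$, the first part of B1 says that each $f(x,\cdot|\cdot)$ is analytic. Assumption B3 is the regularity required of the proximal term in \cite{AB}. Assumption B4 follows from the compactness of the initial level set assumed there, and it allows the run to reach the boundary of $\Pi$. The lower bound in B5(ii) holds for the two penalties used in \cite{AB}, $-\log t+t-1$ and $\frac12(\sqrt t-1)^2$. Assumption BI does not require $\phi\mapsto p_\phi$ to be injective, even locally. Under B1, $\Delta$ and $\tau$ are continuous by Scheff\'e's lemma.

Besides Sard's theorem, we use three classical results.
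\begin{itemize}
\item[T1.] (Frisch \cite{Fri}.) The ring of germs of analytic functions along a closed cube of $\R^N$ is Noetherian.
\item[T2.] (Hironaka; see \cite[Sect.~4]{BM}.) Let $\Sigma\not\equiv0$ be analytic on a connected open set $O\subset\R^N$. There is a proper analytic map from an $N$-dimensional analytic manifold onto $O$ such that, in suitable coordinates centered at any given point, the pull-back of $\Sigma$ is a monomial times a nonvanishing function.
\item[T3.] ({\L}ojasiewicz; see \cite[Theorem 6.4]{BM}.) Let $G_1,G_2$ be analytic near a compact polyhedron on which every zero of $G_1$ is a zero of $G_2$. Then $|G_2|^l\leq C|G_1|$ on this polyhedron for some $l\geq1$.
\end{itemize}
The next definition collects what the convergence proof needs from the sample.
\begin{definition}\label{def:reg}
The sample is regular near a compact set $\Lambda\subset\Phi$ if:
\begin{itemize}
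\item[(i)] whenever $f_S(y_i|\phi)=f_S(y_i|\phi')$ for all $i$ and all $S\in\mathcal S$, the parameters $\phi,\phi'\in\Phi$ give the same law to $(X,Y)$;
\item[(ii)] there are a compact neighborhood $\Lambda'$ of $\Lambda$ in $\Phi$, $\theta\in(\frac12,1)$ and $C_0,\varepsilon>0$ such that
\begin{equation}\label{eq:key}
\Delta(\phi,\phi')+|\D(\phi)-\D(\phi')|^\theta\leq C_0\big(s(\phi)+s(\phi')\big)
\end{equation}
for all $\phi,\phi'\in\Lambda'$ with $|\D(\phi)-\D(\phi')|\leq\varepsilon$.
\end{itemize}
\end{definition}
We begin by factorizing the difference of two densities. The factorization depends on the model and not on the sample.

\begin{proposition}\label{prop:charts}
Assume B1. Let $\Lambda'\subset\Phi$ be compact and let $E,E'$ be the affine hulls of two faces of $\Pi$. Put $W=(E\cap U)\times(E'\cap U)$, $N=\dim E+\dim E'\leq2d$, $V=(-2,2)^N$ and $V_0=[-1,1]^N$. There are finitely many analytic maps $u\mapsto(\phi(u),\phi'(u))$ from $V$ to $W$, called charts, with the following properties.
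\begin{itemize}
\item[(a)] Every pair in $W\cap(\Lambda'\times\Lambda')$ with $p_\phi\neq p_{\phi'}$ is the image of a point of $V_0$ by a chart.
\item[(b)] Each chart has a multi-index $\kappa$ such that, for every analytic $\rho$ on $\Y\times(0,\infty)$,
\begin{equation}\label{eq:fact}
\rho\big(y,p_{\phi(u)}(y)\big)-\rho\big(y,p_{\phi'(u)}(y)\big)=u^\kappa q_\rho(u,y)
\end{equation}
with $q_\rho$ analytic on $V\times\Y$. If $\rho(y,p_\phi(y))$ is dominated, so is $q_\rho$.
\item[(c)] If $\partial_t\rho>0$, then $q_\rho(u,\cdot)$ takes both signs for every $u\in V$.
\end{itemize}
\end{proposition}
\begin{proof}
\underline{Proof of (a).} By compactness it suffices to cover a neighborhood of a point $z_0\in W$. Let $Q\subset W$ be a closed cube centered at $z_0$, and put $G_y(\phi,\phi')=p_\phi(y)-p_{\phi'}(y)$. By T1, the ideal generated by all the $G_y$ is generated by finitely many of them, say $G_{t_1},\dots,G_{t_l}$. With $\Sigma=\sum_jG_{t_j}^2$, this gives
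\begin{equation}\label{eq:Gy}
|G_y|\leq C_y\sqrt\Sigma\quad\text{on }Q,\text{ for every }y\in\Y.
\end{equation}
If $\Sigma\equiv0$, then $p_\phi=p_{\phi'}$ on $Q$ and no chart is needed. Otherwise apply T2 on the interior of $Q$. A compact neighborhood of $z_0$ has a compact preimage. After rescaling the coordinates, it is therefore covered by the images of $V_0$ under finitely many charts, in each of which $\Sigma$ is a monomial times a nonvanishing function. Since $\Sigma\geq0$, this monomial is a square $u^{2\kappa}$. (If $N=0$, the chart is constant and $u^\kappa=1$.)

\underline{Proof of (b).} By \eqref{eq:Gy}, in the chart we have $\partial_{u_j}^iG_y=0$ on $\{u_j=0\}$ for all $i<\kappa_j$ and all $y$. Expansion in power series shows that $G_y=u^\kappa q(u,y)$ with $q$ analytic on $V\times\Y$. Then \eqref{eq:fact} holds with
\begin{equation}\label{eq:qrho}
q_\rho(u,y)=q(u,y)\int_0^1(\partial_t\rho)\big(y,\xi p_{\phi(u)}(y)+(1-\xi)p_{\phi'(u)}(y)\big)\,d\xi.
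\end{equation}
Apply Taylor's formula with integral remainder to $u^\kappa q_\rho$, in each variable in turn. For $b<2$ and $u\in[-b,b]^N$ it gives
\begin{equation}\label{eq:taylor}
|\partial_u^\alpha q_\rho(u,y)|\leq\sup_{v\in[-b,b]^N}\big|\partial_v^{\alpha+\kappa}\big(v^\kappa q_\rho(v,y)\big)\big|.
\end{equation}
Domination follows from \eqref{eq:fact} and the chain rule. In particular $q$, which corresponds to $\rho(y,t)=t$, is dominated.

\underline{Proof of (c).} The function $\sum_jq(u,t_j)^2=\Sigma/u^{2\kappa}$ never vanishes, so $q(u,\cdot)\not\equiv0$. The integral $\int q(u,y)\,dy$ is continuous in $u$. It is zero where $u^\kappa\neq0$, because both densities have mass one, hence it is zero everywhere. Thus $q(u,\cdot)$ takes both signs, and so does $q_\rho(u,\cdot)$ by \eqref{eq:qrho}.
\end{proof}

By the \emph{charts of $\Lambda'$} we mean the finite family obtained from all pairs of faces. In such a chart, the difference of two values of $\D$ is a monomial times a function which is smooth but perhaps not analytic. Sard's theorem takes care of this function.

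\begin{proposition}\label{prop:sard}
Assume B1. Let $\Lambda'\subset\Phi$ be compact and $\Omega\subset\Y^n$ open. For $\y\in\Omega$, let $\D$ be a $\mathcal C^1$ function on $U$ which depends on $\phi$ only through $p_\phi$. Suppose that in each chart of $\Lambda'$
\[
\D(\phi(u))-\D(\phi'(u))=u^\kappa R(u,\y),\qquad R\in\mathcal C^\infty(V\times\Omega).
\]
Then \eqref{eq:key} holds on $\Lambda'$, for some $C_0$ and $\varepsilon$, for almost every $\y\in\Omega$ such that
\begin{equation}\label{eq:trans}
\nabla_\y R(u,\y)\neq0\quad\text{for all charts and all }u\in V_0.
\end{equation}
The exponent $\theta$ depends only on the model and on $\Lambda'$.
\end{proposition}
\begin{proof}
Put $\theta=1-1/(3+\max|\kappa|)$, the maximum being over the charts. Fix a chart. For $I\subset\{1,\dots,N\}$ let $V_I=\{u\in V:u_j=0\text{ for }j\in I\}$. The set $\{R=0,\ \nabla_\y R\neq0\}$ is a smooth hypersurface of $V_I\times\Omega$. One of its points is critical for the projection on $\Omega$ if $\partial_{u_j}R=0$ there for all $j\notin I$. We discard the critical values of these projections, which form a null set by Sard's theorem. For a remaining $\y$ satisfying \eqref{eq:trans}, and any $u^0\in V_0$, the choice $I=\{j:u_j^0=0\}$ gives
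\begin{equation}\label{eq:simple}
R(u^0,\y)=0\ \Longrightarrow\ \partial_{u_j}R(u^0,\y)\neq0\text{ for some }j\notin I.
\end{equation}

Let $H(u)=u^\kappa R(u,\y)$. We claim that near every zero $u^0\in V_0$ of $H$,
\begin{equation}\label{eq:local}
|u^\kappa|+|H(u)|^\theta\leq C\|\nabla H(u)\|.
\end{equation}
We use the following fact. If $G$ is a nonvanishing smooth function times a monomial of degree $l\geq1$ in coordinates which vanish at $u^0$, then $\|\nabla G\|\geq c|G|^{1-1/l}$ near $u^0$. Indeed, where $G\neq0$, let $v$ be the variable of smallest modulus in the monomial. Then $|\partial_vG|\geq|G|/(2|v|)$ near $u^0$, and $|v|\leq C|G|^{1/l}$.

Write $H=\pi\tilde R$ with $\pi=\prod_{j\in I}u_j^{\kappa_j}$ and $\tilde R=R\prod_{j\notin I}u_j^{\kappa_j}$. We have $|u^\kappa|\leq C|\pi|$. If $R(u^0,\y)\neq0$, then $\pi$ has degree between $1$ and $|\kappa|$, and $|H|$ is comparable to $|\pi|$. The fact above gives \eqref{eq:local}. If $R(u^0,\y)=0$, then \eqref{eq:simple} provides $j\notin I$ with $\partial_{u_j}\tilde R(u^0)\neq0$. First, $|\partial_{u_j}H|=|\pi\,\partial_{u_j}\tilde R|\geq c|\pi|$. Second, $\tilde R$ can replace $u_j$ as a local coordinate, and $H$ becomes a monomial of degree at most $|\kappa|+1$. Again \eqref{eq:local} follows.

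By compactness, \eqref{eq:local} holds with a single constant on $\{u\in V_0:|H(u)|\leq\varepsilon\}$ for some $\varepsilon>0$, and in all charts. Now take $\phi,\phi'\in\Lambda'$. If $p_\phi=p_{\phi'}$, the left side of \eqref{eq:key} is zero. Otherwise the pair is the image of some $u\in V_0$ by a chart attached to $(E(\phi),E(\phi'))$. Then $\Delta(\phi,\phi')\leq C|u^\kappa|$ by Proposition \ref{prop:charts}(b), and $\|\nabla H(u)\|\leq C(s(\phi)+s(\phi'))$ by the chain rule. This proves \eqref{eq:key}.
\end{proof}

Condition \eqref{eq:trans} is checked by counting dimensions. The following lemma is essentially Theorem 2 of Sontag \cite{Son}; we include its short proof.

\begin{lemma}\label{lem:son}
Let $O\subset\R^N$ be open, $G$ analytic on $O\times\Y$, and $n>N$. Almost every $\y\in\Y^n$ has the following property: if $u\in O$ and $G(u,y_i)=0$ for all $i$, then $G(u,\cdot)\equiv0$.
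\end{lemma}
\begin{proof}
Suppose that $G(u,\cdot)\not\equiv0$ vanishes at each $y_i$. As $\Y$ is connected, these zeros have finite order. So there are multi-indices $\alpha_i$ with $\partial_y^{\alpha_i}G(u,y_i)=0$ and $\nabla_y\partial_y^{\alpha_i}G(u,y_i)\neq0$. For fixed $\alpha_1,\dots,\alpha_n$, these conditions define a submanifold of $O\times\Y^n$ of dimension $N+nm-n<nm$. Its projection on $\Y^n$ is null, and there are countably many choices of the $\alpha_i$.
\end{proof}

\begin{proposition}\label{prop:reg}
Assume B1 and $n\geq2d+1$. Then (a) almost every sample satisfies Definition \ref{def:reg}(i), and (b) under B2, almost every sample is regular near every compact subset of $\Phi$.
\end{proposition}
\begin{proof}
\underline{Proof of (a).} Apply Lemma \ref{lem:son} on $U\times U$ to the countably many functions $f_S(y|\phi)-f_S(y|\phi')$, $S\in\mathcal S$. If they all vanish identically in $y$, the two laws agree on the sets $S\times A$ with $A$ Borel, and hence coincide.

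\underline{Proof of (b).} Since $\Phi$ is exhausted by countably many compact sets, we may fix $\Lambda'$. In each chart, Proposition \ref{prop:charts}(b) gives the smooth function
\[
R(u,\y)=\int q_{\rho_0}(u,y)\,dy-\frac1n\sum_{i=1}^nq_{\rho_1}(u,y_i).
\]
Apply Lemma \ref{lem:son} to each component of $\nabla_yq_{\rho_1}$, which is possible since $N\leq2d<n$. For almost every $\y$, the equality $\nabla_\y R(u,\y)=0$ would force $q_{\rho_1}(u,\cdot)$ to be constant. Proposition \ref{prop:charts}(c) excludes this. Hence \eqref{eq:trans} holds, and Proposition \ref{prop:sard} applies.
\end{proof}

\begin{corollary}\label{cor:ties}
Assume B1, B2 and $n\geq2d+1$. For almost every sample, two stationary points with the same value of $\D$ have the same density $p_\phi$.
\end{corollary}
\begin{proof}
The right side of \eqref{eq:key} vanishes at such a pair.
\end{proof}
For the global maxima of the likelihood of a mixture of $J$ unit-variance Gaussians on the line, Cox \cite{Cox} obtains this conclusion when $n\geq J^2$. Corollary \ref{cor:ties} needs $n\geq4J-1$ in that model and concerns all stationary points. We now come to the main result.

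\begin{theorem}\label{thm:main}
Assume B1, B2 and $n\geq2d+1$. There is a null subset of $\Y^n$, depending only on the model and the criterion, outside which the following holds for every $\psi$, every $(\beta_k)_k$ and every run satisfying B3 and B4.
\begin{itemize}
\item[(a)] All limit points are stationary and have the same density $p^*$, and $\|p_{\phi^k}-p^*\|_1\to0$. Under BI, $\phi^{k+1}-\phi^k\to0$.
\item[(b)] Under B5, $\sum_k\tau(\phi^{k+1},\phi^k)<\infty$ and the law of $(X,Y)$ under $\phi^k$ converges in total variation. Under B5 and BI, the whole sequence $(\phi^k)_k$ converges to a stationary point $\phi^*$.
\item[(c)] Under B5(ii) and BI, $\sum_k\|p_{\phi^k}-p^*\|_1<\infty$ and $\|\phi^k-\phi^*\|=O(k^{-r})$ for some $r>0$.
\item[(d)] If, in addition to the assumptions of (c), the $d$ functions $\partial p_\phi/\partial\phi_j$ are linearly independent at $\phi^*$, then $\phi^k\to\phi^*$ geometrically.
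\end{itemize}
Under B1, the same conclusions hold for any criterion $\D\in\mathcal C^2(U)$ and any sample which is regular near $\Lambda$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:reg}, it suffices to prove the last assertion. Comparing $\phi^{k+1}$ with $\phi^k$ in \eqref{eq:algo} gives
\begin{equation}\label{eq:desc}
\D(\phi^{k+1})+\beta_kD_\psi(\phi^{k+1},\phi^k)\leq\D(\phi^k).
\end{equation}
So $\D(\phi^k)$ decreases to a finite limit $D^*$. Put $e(\phi)=\D(\phi)-D^*$, $e_k=e(\phi^k)$ and $\ell_k=e_k^{1-\theta}-e_{k+1}^{1-\theta}$.

\underline{Proof of (a).} We first recover the conclusion of \cite{AB} by the usual majorization argument, see \cite{RHL}. Let $\phi^*$ be a limit point, so that $\D(\phi^*)=D^*$. For $\phi\in\Phi$ we have $\D(\phi^{k+1})\leq\D(\phi)+\bar\beta D_\psi(\phi,\phi^k)$. In the limit, $\phi^*$ minimizes $\D+\bar\beta D_\psi(\cdot,\phi^*)$ on $\Phi$. Since $D_\psi\geq0$ vanishes on the diagonal, $\nabla_1D_\psi(\phi^*,\phi^*)=0$. Thus $\phi^*$ is stationary, and \eqref{eq:key} becomes
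\begin{equation}\label{eq:KL}
\Delta(\phi,\phi^*)+|e(\phi)|^\theta\leq C_0\,s(\phi)\qquad\text{for }\phi\in\Lambda',\ |e(\phi)|\leq\varepsilon.
\end{equation}
Taking for $\phi$ another limit point, we see that all limit points have the same density. By compactness, $\|p_{\phi^k}-p^*\|_1\to0$.

Next we show that for large $k$ there is $\bar\phi^k\in\Lambda'$ such that
\begin{equation}\label{eq:comp}
\|\bar\phi^k-\phi^k\|\leq C\ell_k,\qquad D_\psi(\phi^{k+1},\phi^k)\leq D_\psi(\bar\phi^k,\phi^k).
\end{equation}
Let $c_0=(1-\theta)/(2C_0)$, and let $\bar\phi^k$ minimize on $\Lambda'$ the function
\[
\phi\mapsto\max\big(e(\phi),e_{k+1}\big)^{1-\theta}+c_0\|\phi-\phi^k\|.
\]
Comparison with $\phi^k$ gives $e(\bar\phi^k)\leq e_k$ and $c_0\|\bar\phi^k-\phi^k\|\leq\ell_k$. For large $k$, therefore, $e(\bar\phi^k)\leq\varepsilon$ and $\Lambda'$ contains a neighborhood of $\bar\phi^k$ in $E(\bar\phi^k)$. Suppose that $e(\bar\phi^k)>e_{k+1}$. Minimality along $E(\bar\phi^k)$ then yields $(1-\theta)e(\bar\phi^k)^{-\theta}s(\bar\phi^k)\leq c_0$, whereas by \eqref{eq:KL} this quantity is at least $2c_0$. Hence $\D(\bar\phi^k)\leq\D(\phi^{k+1})$. Comparing $\phi^{k+1}$ with $\bar\phi^k$ in \eqref{eq:algo} and dividing by $\beta_k$ completes the proof of \eqref{eq:comp}.

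By \eqref{eq:comp} and uniform continuity, $D_\psi(\phi^{k+1},\phi^k)\to0$. If $(\phi,\phi')$ is a limit point of the pairs $(\phi^{k+1},\phi^k)$, then $D_\psi(\phi,\phi')=0$, so $h_i(\cdot|\phi)=h_i(\cdot|\phi')$ almost everywhere for each $i$. Also $p_\phi=p_{\phi'}$. Since
\begin{equation}\label{eq:joint}
f_S(y_i|\phi)=p_\phi(y_i)\int_Sh_i(x|\phi)\,dx,
\end{equation}
Definition \ref{def:reg}(i) and BI give $\phi=\phi'$. Thus $\phi^{k+1}-\phi^k\to0$.

\underline{Proof of (b).} We exhibit a strictly increasing function $\omega$ such that, on $\Lambda'\times\Lambda'$,
\begin{equation}\label{eq:omega}
\omega(\tau(\phi,\phi'))\leq D_\psi(\phi,\phi'),\qquad D_\psi(\phi,\phi')\leq\omega(C\|\phi-\phi'\|)\ \text{ if }\|\phi-\phi'\|\text{ is small}.
\end{equation}
Under B5(ii) take $\omega(t)=ct^2$. The first inequality is the comparison between the total variation and Hellinger distances, and the second is Taylor's formula. Under B5(i) take $\omega(t)=\psi(1+t)+\psi(1-t)$ on $[0,1)$. For the first inequality, write $\psi(t)=\psi(1+(t-1)_+)+\psi(1-(1-t)_+)$ and apply Jensen's inequality to each term. Here $t=h_i(x|\phi)/h_i(x|\phi')$, and both $(t-1)_+$ and $(1-t)_+$ have mean $\tau(\phi,\phi')<1$ when $i$ is uniform and $x$ has density $h_i(\cdot|\phi')$. The second inequality holds because these finitely many ratios satisfy $|t-1|\leq C\|\phi-\phi'\|$.

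By \eqref{eq:comp} and \eqref{eq:omega}, $\tau(\phi^{k+1},\phi^k)\leq C\ell_k$ for large $k$. The series $\sum\ell_k$ telescopes. So $\sum_k\tau(\phi^{k+1},\phi^k)<\infty$, and for every limit point $\phi^*$ and large $k$,
\begin{equation}\label{eq:tail}
\tau(\phi^k,\phi^*)\leq Ce_k^{1-\theta}.
\end{equation}
All limit points thus have the same conditional densities $h_i$. By (a), \eqref{eq:joint} and Definition \ref{def:reg}(i), they give the same law to $(X,Y)$. Compactness and Scheff\'e's lemma yield convergence in total variation. Under BI there is only one limit point.

\underline{Proof of (c).} We have $\|\nabla_1D_\psi\|^2\leq CD_\psi$ on $\Lambda\times\Lambda$. Indeed, for $G=D_\psi(\cdot,\phi')$ and a large constant $M$, Taylor's formula gives
\[
0\leq G\big(\phi-\nabla G(\phi)/M\big)\leq G(\phi)-\|\nabla G(\phi)\|^2/(2M).
\]
Optimality along $E(\phi^{k+1})$ gives $s(\phi^{k+1})\leq\beta_k\|\nabla_1D_\psi(\phi^{k+1},\phi^k)\|$. We bound $D_\psi(\phi^{k+1},\phi^k)$ first by \eqref{eq:comp} and \eqref{eq:omega}, then by \eqref{eq:desc}, and obtain for large $k$
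\begin{equation}\label{eq:slope}
s(\phi^{k+1})\leq C\ell_k,\qquad s(\phi^{k+1})^2\leq C(e_k-e_{k+1}).
\end{equation}
With \eqref{eq:KL}, the first bound gives $\Delta(\phi^{k+1},\phi^*)\leq C\ell_k$, which is summable. The second gives $e_{k+1}^{2\theta}\leq C(e_k-e_{k+1})$.

Suppose that all $e_k$ are positive. For large $k$, the increment $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}$ is at least $(2\theta-1)e_k^{-2\theta}(e_k-e_{k+1})\geq c$ if $e_{k+1}\geq e_k/2$. Otherwise it is at least $(2^{2\theta-1}-1)e_0^{1-2\theta}$. Hence $e_k=O(k^{-1/(2\theta-1)})$, and this is trivially true if some $e_k$ vanishes.

Put $G_{S,i}(\phi)=f_S(y_i|\phi)-f_S(y_i|\phi^*)$. By \eqref{eq:joint}, \eqref{eq:tail} and the bound on $\Delta$, we have $|G_{S,i}(\phi^k)|\leq Ce_{k-1}^{1-\theta}$. Let $Q\subset U$ be a closed cube centered at $\phi^*$. By Definition \ref{def:reg}(i) and BI, $\phi^*$ is the only common zero of the $G_{S,i}$ in $Q\cap\Pi$. By T1, the same is true for finitely many of them. Applying T3 to the sum of their squares and to $\|\phi-\phi^*\|^2$ gives the polynomial rate.

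\underline{Proof of (d).} Linear independence and domination imply $\|p_\phi-p^*\|_1\geq c\|\phi-\phi^*\|$ near $\phi^*$. So $\|\phi^k-\phi^*\|\leq Cs(\phi^k)$ by \eqref{eq:KL}. The faces of $\Pi$ are closed and finite in number, hence $\phi^*\in E(\phi^k)$ for large $k$. Taylor's formula at $\phi^k$ and \eqref{eq:slope} then give
\[
e_k\leq s(\phi^k)\|\phi^k-\phi^*\|+C\|\phi^k-\phi^*\|^2\leq Cs(\phi^k)^2\leq C(e_{k-1}-e_k).
\]
Thus $e_k$ decreases geometrically, and $\|\phi^k-\phi^*\|\leq C\sqrt{e_{k-1}}$.
\end{proof}

When the Fisher information is finite, the condition in (d) says that it is nonsingular at $\phi^*$. Nothing is assumed about the Hessian of $\D$. We now turn to criterion \eqref{eq:dual} with $K$ computed from the sample.

\begin{remark}\label{rem:round}
Let $\varphi$ be analytic with $\varphi''>0$, and let $K$ be positive and analytic. Then $\rho_1(y,t)=\varphi^{\#}(t/K(y))$ satisfies $\partial_t\rho_1>0$, so B2 holds if the integrand in \eqref{eq:dual} is dominated. A countable union of null sets is null. Theorem \ref{thm:main} therefore remains true, for every $n\geq2d+1$, if $K$ is selected from a countable family of such functions by any data-dependent rule. This covers Gaussian kernel estimates whose centers and window are rounded to any finite precision.
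\end{remark}

Without rounding, all the observations interact through $K$ and Lemma \ref{lem:son} no longer yields \eqref{eq:trans}. We verify this condition for large samples. Let $g$ be the standard normal density, $g_w=w^{-1}g(\cdot/w)$ and $K(y)=\frac1n\sum_jg_w(y-y_j)$. The window is $w=c_nn^{-1/5}$. Here $c_n$ is a positive constant, or a fixed multiple of the sample standard deviation or interquartile range, or the minimum of two such multiples, as in Silverman's rule.

\begin{theorem}\label{thm:kernel}
Let $\Y$ be an interval and let $\D$ be given by \eqref{eq:dual} with this $K$ and $\varphi=\varphi_\gamma$, $0<\gamma<1$. Assume B1, and assume that $(1+|y|)|\partial_\phi^\alpha p_\phi^\gamma(y)|$ is bounded for every $\alpha$, locally uniformly in $\phi$. Let $y_1,y_2,\dots$ be i.i.d.\ with finite variance and a positive $\mathcal C^1$ density $p$ on $\Y$, which need not belong to the model. Fix a compact set $\Lambda\subset\Phi$. Almost surely, for all large $n$, the sample is regular near $\Lambda$, and the conclusions of Theorem \ref{thm:main} hold for the runs in $\Lambda$.
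\end{theorem}
\begin{proof}
Up to an additive constant, $\D(\phi)=L(p_\phi^\gamma)$, where
\[
L(q)=\frac1{\gamma-1}\int_\Y qK^{1-\gamma}\,dy-\frac1{\gamma n}\sum_{j=1}^nq(y_j)K(y_j)^{-\gamma}.
\]
Take a compact neighborhood $\Lambda'$ of $\Lambda$ and one of its charts. By linearity $R(u,\y)=L(q)$, where now $q=q_\rho(u,\cdot)$ with $\rho(y,t)=t^\gamma$. By \eqref{eq:taylor}, $q$ and its derivatives in $u$ are $O((1+|y|)^{-1})$, locally uniformly in $u$. For $n\geq3$, the window is smooth and positive on an open set $\Omega$ of full measure. The derivatives of $K^{1-\gamma}$ in $(\y,w)$ have Gaussian tails, so $\D$ and $R$ are smooth. Almost surely the sample avoids, for every $n$, the null sets of Propositions \ref{prop:sard} and \ref{prop:reg}(a). It remains to check \eqref{eq:trans}.

We shall prove that almost surely, for each compact interval $I\subset\Y$,
\begin{equation}\label{eq:claim}
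n\,\partial_{y_i}R(u,\y)=-\gamma^{-1}(qp^{-\gamma})'(y_i)+o(1),
\end{equation}
uniformly over $u\in V_0$ and $y_i\in I$, leaving aside the at most four observations which define the interquartile range. This suffices. Indeed, $qp^{-\gamma}$ takes both signs by Proposition \ref{prop:charts}(c), so it is not constant. By compactness of $V_0$, there are $c>0$ and finitely many nondegenerate compact intervals such that, for each $u$, $|(qp^{-\gamma})'|\geq c$ on one of them. Each of these intervals eventually contains five observations.

\underline{Kernel sums.} If $\chi$ is a polynomial times $g$, then almost surely, locally uniformly in $z\in\Y$,
\begin{equation}\label{eq:lln}
\frac1{nw}\sum_{j=1}^n\chi\Big(\frac{y_j-z}{w}\Big)=p(z)\int\chi(t)\,dt+w\,p'(z)\int t\chi(t)\,dt+o(w).
\end{equation}
To see this, note that $c_n$ has a positive limit. For deterministic $w\in[cn^{-1/5},Cn^{-1/5}]$, the expectation has this expansion uniformly. The variables $w^{-1}\chi((y_j-z)/w)$ have size and variance $O(1/w)$. Bernstein's inequality on a polynomially fine grid in $(z,w)$ and the Borel--Cantelli lemma bound the fluctuation uniformly by $O(\sqrt{\log n/(nw)})=o(w)$. In particular $K\to p$ and $K'\to p'$ locally uniformly. So $v=qK^{-\gamma}$ tends to $v_\infty=qp^{-\gamma}$ locally in $\mathcal C^1$, uniformly in $u$.

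\underline{The derivative at fixed window.} Differentiation gives $n\,\partial_{y_i}L(q)=-\gamma^{-1}v'(y_i)+T_1-T_2$, with
\[
T_1=\int_\Y v(y)g_w'(y-y_i)\,dy,\qquad T_2=\frac1n\sum_{j=1}^n\frac vK(y_j)\,g_w'(y_j-y_i).
\]
We have $K(y)\geq g_w(y-y_i)/n$ and $K(y_j)\geq g_w(0)/n$. As $q$ is bounded and $\gamma<1$, the points farther than $\sqrt w$ from $y_i$ contribute $O(n^Ce^{-c/w})=o(1)$ to both terms. At the other points, expand $v$ and $v/K$ to first order at $y_i$; the remainders are uniformly $o(|y-y_i|)$. This gives $T_1=-v_\infty'(y_i)+o(1)$. By \eqref{eq:lln},
\[
\frac1n\sum_jg_w'(y_j-y_i)=-p'(y_i)+o(1),\qquad\frac1n\sum_j(y_j-y_i)g_w'(y_j-y_i)=-p(y_i)+o(1).
\]
The terms of the last sum have the same sign, so this sum also controls the remainders. Therefore
\[
T_2=-\big[(v_\infty/p)\,p'+(v_\infty/p)'\,p\big](y_i)+o(1)=-v_\infty'(y_i)+o(1),
\]
and $T_1-T_2=o(1)$.

\underline{The contribution of the window.} For the indices considered, $n\,\partial_{y_i}\log w$ is bounded. So \eqref{eq:claim} will follow from $w\,\partial_wL(q)\to0$. Put $\dot K=w\,\partial_wK$ and $\nu_n=dy+\frac1n\sum_jK(y_j)^{-1}\delta_{y_j}$. Then
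\[
|w\,\partial_wL(q)|\leq\int_\Y|q|K^{-\gamma}|\dot K|\,d\nu_n.
\]
On an interval of length $w$ containing $l$ observations, $K\geq l\,g(1)/(nw)$. Hence every interval of length $w$ has $\nu_n$-mass at most $Cw$. On a compact interval $I'\subset\Y$, $\dot K\to0$ uniformly by \eqref{eq:lln} with $\chi(t)=(t^2-1)g(t)$, so the integral over $I'$ tends to zero. Define $\tilde K$ like $K$, with $(1+t^2)^{1/(1-\gamma)}g(t)$ in the place of $g(t)$. Then $\int\tilde K\,d\nu_n\leq C$, and $|\dot K|\leq K^\gamma\tilde K^{1-\gamma}$ by H\"older's inequality. A second use of H\"older's inequality gives
\[
\limsup_n\ \sup_{u\in V_0}\int_{\Y\setminus I'}|q|K^{-\gamma}|\dot K|\,d\nu_n\leq C\Big(\int_{\Y\setminus I'}(1+|y|)^{-1/\gamma}dy\Big)^\gamma.
\]
The right side tends to zero as $I'$ increases to $\Y$, which proves \eqref{eq:claim}.
\end{proof}

\section{Case Studies}
\subsection{The algorithm with a vanishing proximal term}
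Sect.~3.1 of \cite{AB} considers $\beta_k\to0$ and shows that the limit points are global minimizers. This follows by letting $k\to\infty$ in $\D(\phi^{k+1})\leq\D(\phi)+\beta_kD_\psi(\phi,\phi^k)$. One might fear that a vanishing penalty lets the iterates wander among the global minimizers, for instance by switching labels. But Theorem \ref{thm:main} needs no lower bound on $\beta_k$.
\begin{conclusion}
Assume B1--B5, BI, $n\geq2d+1$ and $\beta_k\to0$. For almost every sample, the whole sequence converges to a single global minimizer of $\D$.
\end{conclusion}

\subsection{Gaussian and Weibull mixtures}
Let $\X=\{1,\dots,J\}$ and $f(j,y|\phi)=\lambda_jf_j(y)$, with positive weights summing to one. Take first for $f_j$ Gaussian densities on $\R^m$ with unknown means and with known or unknown covariances. Assumption BI holds, since the law of $(X,Y)$ determines each $\lambda_j$ and each $f_j$. On compact sets of parameters,
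\[
|\partial_\phi^\alpha p_\phi(y)|\leq C(1+\|y\|)^{2|\alpha|}p_\phi(y),\qquad p_\phi(y)\leq Ce^{-c\|y\|^2}.
\]
For $b>0$, a derivative of $p_\phi^b$ is $p_\phi^b$ times a polynomial in the ratios $\partial_\phi^\alpha p_\phi/p_\phi$. It is therefore bounded and rapidly decreasing in $y$. This gives B1, the domination in B2 and in Remark \ref{rem:round} for $0<\gamma<1$, and the bound required in Theorem \ref{thm:kernel}.

The same argument applies on $\Y=(0,\infty)$ to Weibull components with known scales and unknown shapes greater than $1$. The polynomial factor becomes a power of $1+y+|\log y|$, and $p_\phi(y)\leq Cy^ce^{-y^c}$.

In both models the $h_i$ are positive and analytic. So B3 and B5(i) hold for every convex $\psi$ of class $\mathcal C^1$, and B5(ii) holds for the two penalties of \cite{AB}. Finally, the condition of Theorem \ref{thm:main}(d) holds when the Gaussian components are distinct. Indeed, a directional derivative of $\lambda_jf_j$ has the form $P_jf_j$ with $P_j$ a polynomial. If $\sum_jP_jf_j=0$, comparison of growth along generic lines gives $P_j=0$ for all $j$, and the direction is zero.

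\begin{conclusion}
In these mixtures, let $\psi$ be convex and $\mathcal C^1$. Let $\D$ be the negative log-likelihood, criterion \eqref{eq:dpd}, or criterion \eqref{eq:dual} with $\varphi_\gamma$, $0<\gamma<1$, and a rounded Gaussian kernel estimate. For almost every sample of size $n\geq2d+1$, every run that stays in a compact subset of $\Phi$ converges to a stationary point, even if components merge in the limit. For the two penalties of \cite{AB} the rate is polynomial, and it is geometric if the limit is a Gaussian mixture with distinct components. For the unrounded kernel estimate, the same holds in the setting of Theorem \ref{thm:kernel}.
\end{conclusion}
In the two-component example of \cite{AB}, with unit variances and $\Phi=[\eta,1-\eta]\times[\mu_{\min},\mu_{\max}]^2$, we have $d=3$ and B4 is automatic. Thus $n\geq7$ suffices in Theorem \ref{thm:main}, whatever the initialization.

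\begin{remark}\label{rem:nonan}
Criterion \eqref{eq:dpd} with $0<a<1$ is not analytic in this example. For equal weights and means $\pm\mu$,
\[
\int p_\phi^{1+a}\,dy=Ce^{-(1+a)\mu^2/2}\,\mathbb E\big[\cosh^{1+a}(\mu Z)\big],\qquad Z\sim\mathcal N\big(0,(1+a)^{-1}\big).
\]
The Taylor series of $\cosh^{1+a}$ at $0$ has radius $\pi/2$. Taking the expectation multiplies its coefficients by the moments $\mathbb E[Z^{2l}]$, whose $2l$-th roots tend to infinity. The resulting series in $\mu$ has radius zero.
\end{remark}

\section{Counterexamples}
In the first two examples, $p_\phi(y)=1/(\pi(1+(y-\phi)^2))$, $\Phi=\R$, and $\X$ has one element. Assumptions B1, B3, B5(i) and BI hold for convex $\psi$. Since $D_\psi=0$, any sequence of global minimizers of $\D$ is a run.

\subsection{The sample size and the exceptional set}
Take the likelihood and two observations $y_0\pm b$ with $b>1$. With $t=\phi-y_0$, the inverse of the likelihood is proportional to $(t^2+1-b^2)^2+4b^2$. A run may alternate between the two minimizers $t=\pm\sqrt{b^2-1}$. So Theorem \ref{thm:main} fails on an open set of samples for $d=1$ and $n=2d$. Repeating each observation $n/2$ times gives exceptional samples of every even size.

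\subsection{The supremum form of the dual estimator}
For $\varphi_{1/2}$ this criterion is
\[
\D(\phi)=2\sup_{t\in\R}\Big[2-\int\sqrt{p_\phi\,p_{\phi+t}}\,dy-G_\phi(t)\Big],\qquad G_\phi(t)=\frac1n\sum_{i=1}^n\sqrt{\frac{1+(y_i-\phi-t)^2}{1+(y_i-\phi)^2}}.
\]
The choice $t=0$ shows that $\D\geq0$. The Fisher information equals $1/2$, so $1-\int\sqrt{p_\phi p_{\phi+t}}\,dy\leq\min(1,t^2/16)$.

Let $n$ be even, with half of the observations at $b$ and half at $-b$. Let $\phi$ be one of the two nondegenerate maxima $\pm\sqrt{b^2-1}$ of the likelihood. Then $G_\phi(0)=1$ and $G_\phi'(0)=0$. As $b\to\infty$, $G_\phi$ tends in $\mathcal C^2[-4,4]$ to $\frac12(1+\sqrt{1+t^2})$, which is at least $1+t^2/11$ on this interval. So for a large fixed $b$ we have $G_\phi(t)\geq1+t^2/16$ on $[-4,4]$. The same argument applies to all nearby samples, at the two corresponding local maxima of the likelihood. As $G_\phi$ is convex, $G_\phi\geq2$ outside $[-4,4]$. Hence $\D$ vanishes at both maxima, and a run may alternate between them.

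For every even $n$, convergence thus fails on an open set of samples. Proposition 4 of \cite{AB} covers the supremum form, but Theorem \ref{thm:main} cannot be extended to it.

\subsection{The polynomial rate}
Let $X\sim\mathcal N(\phi,1)$ and $Y\sim\mathcal N(\phi^{2l},1)$ be independent, with $l\geq2$. For EM, $D_\psi(\phi,\phi')=\frac12(\phi-\phi')^2$, and $\D(\phi)=\frac12(\phi^{2l}-\bar y)^2$ up to a constant, where $\bar y$ is the sample mean. The assumptions of Theorem \ref{thm:main}(c) hold. If $\bar y<0$ and $\phi^0>0$, the optimality condition
\[
\phi^k-\phi^{k+1}=2l\,(\phi^{k+1})^{2l-1}\big((\phi^{k+1})^{2l}+|\bar y|\big)
\]
shows that $\phi^k$ decreases to $0$ and that the increments of $(\phi^k)^{2-2l}$ have a positive limit. So $\phi^k$ has exact order $k^{-1/(2l-2)}$ on an open set of samples. No exponent $r$ is valid for all models, and the condition in (d) cannot be dropped.

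\section{Conclusions and Perspectives}
For analytic models and almost every sample, stationarity of the limit points can be strengthened to convergence of the whole sequence, with a rate. Identifiability from the complete data replaces identifiability of the proximal term, and the gradient inequality is proved rather than assumed.

Some questions remain. For the unrounded kernel estimate, Theorem \ref{thm:kernel} gives no explicit sample size. We have shown the bound $2d+1$ to be sharp only for $d=1$. Our method needs continuous observations, and it does not address runs which leave every compact subset of $\Phi$.

\end{document}
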